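# Exploration on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can always learn something more valuable must decide how much of its income to spend on learning. We answer this question for the unbounded-reward bandit of Arumugam, Xu, and Van Roy (2024), comparing all history-dependent policies. They ruled out two behaviors: always exploring and ceasing to explore. We show that, above an exact discount threshold, *every* policy is overtaken by an exponentially growing margin. We then characterize the attainable growth of returns and prove that the best exponential rate requires exploiting with reward-weighted probability $1/(\tau+1)$, where $\tau$ is the mean time to learn a digit. This replaces their theorem on randomized optimality and their conjectured limiting probability, both of which we disprove. For known horizons, we find exactly when learning one digit at a time and then committing is optimal.

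## 1 Introduction

Picture a locksmith working on a lock with infinitely many pins. Each day she may be paid for setting the pins she already understands, or she may attempt more and risk a fine. Every new pin multiplies both her wage and her fines. If she knows her retirement date, she can run up debts and repay them in her last few days. If her accounts may be inspected on any day, she must pay for her experiments as she goes. How quickly can her expected earnings grow, and how often must she experiment?

Arumugam et al. (2024), henceforth AXV, introduced a bandit of this kind. Their Theorems 1 and 2 say that neither always exploring nor ceasing to explore is optimal. Their Theorem 3 asserts that, at each horizon $T$, some policy that exploits with a fixed probability $p_T^*\in(0,1)$ is optimal among all policies. Their Conjecture 1 predicts the limit of $p_T^*$.

Those arguments compare a few families of policies. A general agent can also guess several digits at once, guess out of order, and learn from failures whose cause it cannot locate. We prove a budget identity that holds for all such agents. It confirms AXV's central intuition that exploration and exploitation must be mixed forever, and it determines the proportion. Their Theorem 3 and Conjecture 1, however, turn out to be false as stated.

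Section 2 fixes the performance criteria, Section 3 states the results, and Section 4 discusses earlier work and agent design. Proofs are in the appendix.

## 2 Problem Formulation

In each round $t\ge0$, an agent selects an action $A_t$ from a countable set and observes a reward $Y_t$. A **policy** maps the history $H_t$ of earlier actions and rewards to a distribution over actions. We allow private randomness and memory, since conditioning on the history gives a policy with the same returns. We consider all policies for which each $Y_t$ is integrable. For $\gamma\in(0,1]$, the return is
$$V_\pi^{\gamma,T}=\mathbb E_\pi\Big[\sum_{t<T}\gamma^tY_t\Big].$$

Following AXV, $\pi$ is **discounted-overtaking optimal** if $\liminf_T(V_\pi^{\gamma,T}-V_{\pi'}^{\gamma,T})\ge0$ for every $\pi'$. We call $\pi$ **solvent** if $V_\pi^{\gamma,T}\ge0$ for all large $T$. The best undiscounted return at a known horizon is $v_T=\sup_\pi V_\pi^{1,T}$.

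## 3 The Necessary Rate of Exploration

**Example 1 (AXV).** Fix $\alpha,\tau>1$ and let $c=(\alpha+1)/(\tau-1)$. The unknown digits $a_1^*,a_2^*,\dots$ are independent and geometric on $\{1,2,\dots\}$ with mean $\tau$. Actions are finite words of positive integers. A word of length $k$ *succeeds* and pays $\alpha^k$ if it equals $a^*_{1:k}$. Otherwise it *fails* and pays $-c\alpha^{k-1}$. The empty word $\emptyset$ is known to pay $1$.

Throughout, we write
$$q=\frac1\tau,\qquad b=1-q,\qquad \rho=b+q\alpha,\qquad p_*=\frac1{\tau+1},$$
$$g=\frac{\alpha-1}{\tau+1},\qquad \lambda=1+g=\frac{\alpha+\tau}{\tau+1},\qquad \Lambda=\gamma\lambda.$$
AXV also assume $2\tau(1-\gamma)<\gamma(\alpha-1)$, which implies $\Lambda>1$. We drop this assumption.

Let $K_t$ be the length of the longest success before round $t$, or $0$ if there is none. The agent *exploits* if it plays the *verified word* $a^*_{1:K_t}$, and *explores* otherwise. A *curricular guess* appends the smallest untried digit to the verified word. A *schedule* $(p_t)$ exploits in round $t$ with probability $p_t$ and otherwise makes a curricular guess. A sequence $f\ge0$ is *affordable* if
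$$\sum_T\Lambda^{-T}f(T)<\infty.$$

Our first result extends AXV's two impossibility theorems to every policy, over the largest possible range of parameters.

**Theorem 1.** *In Example 1:*

*(a) If $\Lambda\le1$, always playing $\emptyset$ maximizes $V^{\gamma,T}_\pi$ for every $T$.*

*(b) If $\Lambda>1$, then for every policy $\pi$ and every affordable $f$ there is a policy $\pi'$ with $V_{\pi'}^{\gamma,T}\ge V_\pi^{\gamma,T}+f(T)$ for all large $T$.*

*In particular, a discounted-overtaking optimal policy exists if and only if $\gamma\le(\tau+1)/(\alpha+\tau)$.*

Although no policy is best when $\Lambda>1$, we can say exactly what growth is attainable and what behavior it requires. Weight each history by the reward available from exploiting, and define
$$P_t=\frac{\mathbb E_\pi[\alpha^{K_t}\mathbf 1\{\text{round }t\text{ exploits}\}]}{\mathbb E_\pi[\alpha^{K_t}]}.$$
For a schedule, $P_t=p_t$. The following is our main theorem.

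**Theorem 2.** *In Example 1, suppose $\Lambda>1$.*

*(a) Every solvent policy satisfies $\sum_T\Lambda^{-T}V_\pi^{\gamma,T}<\infty$ and*
$$V_\pi^{\gamma,T}\le C_\pi\,\Lambda^T\exp\Big(-\eta\sum_{t<T}\Big|P_t-\frac1{\tau+1}\Big|\Big)\quad\text{for all }T,\tag{1}$$
*where $C_\pi<\infty$, and $\eta>0$ depends only on $\alpha,\tau,\gamma$.*

*(b) For every affordable $f$, some schedule with $p_t\in(p_*,1)$ and $p_t\to p_*$ has $V^{\gamma,T}_\pi\ge f(T)$ for all large $T$.*

Thus a nonnegative target can be met at all large horizons if and only if it is affordable. For example, $\Lambda^T/(T\log^2T)$ can be met and $\Lambda^T/(T\log T)$ cannot. By (1), every solvent policy with $(V_\pi^{\gamma,T})^{1/T}\to\Lambda$ satisfies
$$\frac1T\sum_{t<T}|P_t-p_*|\to0.$$
A solvent agent therefore loses an exponential factor if it tapers exploration, so that $P_t\to1$, or if it fixes its exploration rounds in advance.

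Knowing the horizon changes the answer. Let $N=\lceil1/g\rceil$. The *explore-then-commit* policy makes curricular guesses until at most $N$ rounds remain, and then exploits. Its undiscounted return is $\bar v_T=T$ for $T\le N$, and
$$\bar v_T=\Big(N-\frac1{\alpha-1}\Big)\rho^{T-N}+\frac1{\alpha-1}\qquad\text{for }T\ge N.$$

**Theorem 3.** *In Example 1:*

*(a) If $\alpha^2\le\tau(\tau-1)$, then $v_T=\bar v_T$ for every $T$. Otherwise, $v_T/\bar v_T$ grows at least exponentially.*

*(b) If $\alpha\le\tau$, then $v_T<2^T$. If $\alpha>\tau$, then $\log v_T=\beta\theta^T+O(1)$ for some $\beta>0$, where $\theta=\log\alpha/\log\tau$.*

*(c) If $T>1+1/g$, no policy that exploits in round $0$ with positive probability attains $v_T$.*

Part (c) disproves AXV's Theorem 3 for all $\alpha$ and $\tau$. Their proof optimizes within a one-parameter family, which omits policies that track the remaining time. Their conjecture, $p_T^*\to(\alpha+1)/(\alpha+\tau)$, still makes sense for the best constant schedule, but it fails there as well.

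**Theorem 4.** *In Example 1, any $p_T^*$ that maximizes $V_\pi^{1,T}$ among constant schedules satisfies*
$$p_T^*=\frac1{\tau+1}+\frac{\tau(\alpha+\tau)}{(\tau+1)(\alpha-1)}\cdot\frac{1+o(1)}T.$$

If successful guesses were also counted as exploitation, the limit would be $2/(\tau+1)$, still below the conjectured value.

In AXV's instance $\alpha=2$, $\tau=4$, the conjectured probability $1/2$ gives undiscounted growth rate $9/8$. The best solvent rate is $6/5$, reached with $p_t\to1/5$. With a known horizon $T\ge5$, the optimum is exactly $4(5/4)^{T-5}+1$.

## 4 Discussion

We first credit the work on which these results draw, and then consider what they suggest about building agents.

### 4.1 Prior Work

The environment, the optimality criterion, and the idea that exploitation must finance perpetual exploration are due to AXV. We know of no later work that revisits their theorems or conjecture. Xu et al. (2026) study the rate at which useful information can be acquired in other bandits. Rosenberg et al. (2009) bound the total experimentation of optimal discounted policies when the best and worst rewards are integrable, which fails in Example 1.

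Restricted to schedules, Example 1 is a linear model of saving and consumption. Present-value budgets, and nonexistence caused by endlessly postponed consumption, are classical in growth theory; see Gale (1967) and, for linear models, Freni et al. (2010). Our contribution is to establish such conclusions over all policies of a partially observed learning problem.

We also borrow several techniques. Lemma 1 starts from the principle of guessing in decreasing order of probability (Massey, 1994). The upper bounds in Theorem 3 give the agent extra information, in the spirit of Brown et al. (2010). The cutoff in Theorem 3(a) resembles that of Ungar (1960) for group testing, and our policy above the cutoff adapts his device of testing a pair first. The last step in Theorem 3(b) follows Aho and Sloane (1973).

### 4.2 Implications for Agent Design

The probability $p_*$ is the break-even point, at which income from exploiting equals the expected loss from exploring. Theorem 2 advises an agent to stay slightly above this point and let the margin shrink. For example, Appendix A.2 gives a schedule with expected reward $\lambda^t/((t+2)(t+3))$ in round $t$. It needs neither $T$ nor $\gamma$, and it has the best exponential rate whenever $\Lambda>1$.

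These results concern expected returns, which can be driven by rare histories. Also, (1) forces mixing across histories, but does not say whether the mixing must come from private coins or may come from past observations.

## 5 Conclusion

In AXV's environment, either never exploring is optimal or no policy is. In the second case, a series test characterizes attainable growth, and the best rate forces the exploitation probability $1/(\tau+1)$. These results cover all parameters. For known horizons, the exact exponential rate remains undetermined in the window $\sqrt{\tau(\tau-1)}<\alpha\le\tau$.

## A Analysis

### A.1 A Budget Identity

Fix a policy. Let $M_t\ge K_t$ be the length of the longest prefix that $a^*$ shares with any of $A_0,\dots,A_{t-1}$, with $M_0=0$. The agent need not know $M_t$. Put
$$r_t=\mathbb E Y_t,\qquad m_t=\mathbb E\alpha^{M_t},\qquad x_t=\mathbb E\alpha^{K_t},\qquad e_t=P_tx_t.$$
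These are finite because rewards are integrable. In this subsection, implied constants depend only on $\alpha$ and $\tau$.

Round $t$ is a *trial of digit $k$* if $M_t<k\le|A_t|$ and $A_t$ begins with $a^*_{1:k-1}$. The trial is a *hit* if the $k$th entry of $A_t$ is $a_k^*$, and a *miss* otherwise. It is *long* if $|A_t|>k$. A round can be a miss for only one digit, namely $M_{t+1}+1$.

Fix $T$ and consider rounds $t<T$. Let $s_k=\mathbb P(M_T\ge k)$ be the probability of a hit of digit $k$, and let $n_k$ be its expected number of misses. Define $s_k'$ and $n_k'$ likewise for long trials. Then
$$\sum_{k\ge1}\alpha^{k-1}s_k=\frac{m_T-1}{\alpha-1}.\tag{2}$$

**Lemma 1.** *The quantity $\delta_k=n_k-(\tau-1)s_k$ is nonnegative, and $s_k'\le\delta_k+n_k'/(\tau-1)$.*

*Proof.* Condition on the policy's private randomness and on $a^*_{1:k-1}$. Run the policy for $T$ rounds against fictitious feedback in which only prefixes of $a^*_{1:k-1}$ succeed. List the actions that strictly extend this word, and let $d_1,\dots,d_\ell$ be their $k$th entries. The real run selects the same actions up to and including the first listed action with $d_i=a_k^*$.

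Let $Q_i=\mathbb P(a_k^*\notin\{d_1,\dots,d_i\})$. The $i$ likeliest digits have total mass $1-b^i$, so $Q_i\ge b^i$. The conditional expected number of misses is $\sum_{i=1}^\ell Q_i$. The hit probability is
$$1-Q_\ell\le1-b^\ell=\frac1{\tau-1}\sum_{i=1}^\ell b^i.$$
Hence the conditional value of $\delta_k$ is at least $\sum_{i=1}^\ell(Q_i-b^i)\ge0$.

Trial $i$ occurs and misses with probability $Q_i$. It occurs and hits with probability
$$Q_{i-1}-Q_i\le(Q_{i-1}-b^{i-1})+\frac{b^i}{\tau-1}\le(Q_{i-1}-b^{i-1})+\frac{Q_i}{\tau-1}.$$
Sum over the long trials and remove the conditioning. ∎

Define $\bar Y_t=-c\alpha^{M_{t+1}}$ if round $t$ is a miss, and $\bar Y_t=\alpha^{M_{t+1}}$ otherwise. A success has length at most $M_{t+1}$, and a miss has length at least $M_{t+1}+1$. So $L_t=\bar Y_t-Y_t\ge0$ in every round. The *waste* up to time $T$ is
$$\Delta_T=\sum_{t<T}\mathbb EL_t+(1+c)\sum_k\alpha^{k-1}\delta_k\ \ge0,$$
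with $\Delta_0=0$.

**Lemma 2.** *For every policy and every $t$,*
$$m_{t+1}=\lambda m_t-g\,(r_t+\Delta_{t+1}-\Delta_t).\tag{3}$$

*Proof.* By definition,
$$\sum_{t<T}\mathbb E\bar Y_t=\sum_{t=1}^Tm_t-(1+c)\sum_k\alpha^{k-1}n_k.$$
Substitute $n_k=(\tau-1)s_k+\delta_k$, and use (2) and $(1+c)(\tau-1)=\alpha+\tau$. This gives
$$\sum_{t<T}r_t=\sum_{t<T}m_t-\frac{m_T-1}g-\Delta_T.$$
Take differences in $T$. ∎

**Lemma 3.** *For every policy, $m_t|P_t-p_*|=O(|r_t|+\Delta_t+\Delta_{t+1})$.*

*Proof.* A long miss of digit $k$ has $L_t\ge c(\alpha-1)\alpha^{k-1}$, so $\sum_k\alpha^kn_k'=O(\Delta_T)$. Lemma 1 then gives $\sum_k\alpha^ks_k'=O(\Delta_T)$. A hit of digit $k$ that is not long is a success of length $k$. Hence $K_T<M_T=k$ requires a long hit of digit $k$, and
$$0\le m_T-x_T=O(\Delta_T).\tag{4}$$

Split the expected reward before time $T$ into four parts.

1. Exploitation contributes $\sum_{t<T}e_t$.
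2. Successes with $|A_t|<K_t$ have $0<(\alpha-1)Y_t\le L_t$, so they contribute $O(\Delta_T)$.
3. A success with $|A_t|=k>K_t$ occurs at most once for each $k$, with probability between $s_k-s_k'$ and $s_k$. These successes contribute $\sum_k\alpha^ks_k$ minus a nonnegative term of size $O(\Delta_T)$.
4. A miss of digit $k$ pays $-c\alpha^{k-1}-L_t$, and any other failure pays between $-L_t$ and $0$. Since $cn_k=(\alpha+1)s_k+c\delta_k$, failures contribute $-(\alpha+1)\sum_k\alpha^{k-1}s_k$ minus a nonnegative term of size $O(\Delta_T)$.

By (2), these add up to
$$\sum_{t<T}r_t=\sum_{t<T}e_t-\frac{m_T-1}{\alpha-1}+O(\Delta_T).$$
Take differences, and apply (3) with $g/(\alpha-1)=p_*$:
$$e_t=p_*m_t+(1-p_*)r_t+O(\Delta_t+\Delta_{t+1}).$$
Finally, $m_tP_t=e_t+P_t(m_t-x_t)$, so (4) completes the proof. ∎

To introduce discounting, write $V_T=V_\pi^{\gamma,T}$, $y_t=\gamma^tm_t$, and $D_T=\sum_{t<T}\gamma^t(\Delta_{t+1}-\Delta_t)$. Summation by parts gives $D_T\ge\gamma^{T-1}\Delta_T\ge0$. Multiplying (3) by $\gamma^{t+1}$ and summing gives
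$$Z_T:=1+(\Lambda-1)\sum_{t<T}y_t=y_T+\gamma g\,(V_T+D_T).\tag{5}$$

### A.2 Proof of Theorem 2

**(a)** Suppose $V_t\ge0$ for $t\ge T_0$. By (5), $Z_t\ge1$ and
$$Z_{t+1}=\Lambda Z_t-(\Lambda-1)\gamma g\,(V_t+D_t).$$
Dividing by $\Lambda^{t+1}$ and telescoping proves that $\sum_t\Lambda^{-t}V_t$ converges.

For $t\ge T_0$, put
$$\varepsilon_t=\frac{\gamma g(V_t+D_t)}{Z_t}=1-\frac{y_t}{Z_t}\in[0,1).$$
Then
$$Z_{t+1}\le\Lambda Z_t\,e^{-(1-1/\Lambda)\varepsilon_t}.\tag{6}$$
We have $\gamma^t|r_t|\le V_t+V_{t+1}$ and $\gamma^t(\Delta_t+\Delta_{t+1})\le D_t+D_{t+1}$. Multiply the bound of Lemma 3 by $\gamma^t/Z_t$ and use $Z_{t+1}\le\Lambda Z_t$. For some $C=C(\alpha,\tau,\gamma)$, this yields
$$(1-\varepsilon_t)|P_t-p_*|\le C(\varepsilon_t+\varepsilon_{t+1}).$$
Since $|P_t-p_*|\le1$, it follows that
$$\sum_{t=T_0}^{T-1}|P_t-p_*|\le(2C+1)\sum_{t=T_0}^{T}\varepsilon_t.$$
Also $\gamma gV_T\le Z_T\le Z_{T+1}$. Iterating (6) proves (1) with $\eta=(1-1/\Lambda)/(2C+1)$, after absorbing the first $T_0$ rounds into $C_\pi$.

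**(b)** Under a schedule, each curricular guess succeeds with conditional probability $q$, by memorylessness. Its expected reward is $(q\alpha-bc)\alpha^{K_t}=-q\alpha^{K_t}$, and it multiplies $\alpha^{K_t}$ by $\rho$ in expectation. Writing $p_t=p_*+(1-p_*)u_t$, we obtain
$$r_t=u_tx_t,\qquad x_{t+1}=(\lambda-gu_t)x_t,\qquad x_0=1.\tag{7}$$

Since $f$ is affordable, we can choose $\zeta_t>0$ with $\sum_t\zeta_t<1$ and $\zeta_t\ge\Lambda^{-t}f(t+1)$ for all large $t$. Set
$$u_t=\frac{\zeta_t}{1-(g/\lambda)\sum_{i<t}\zeta_i}.$$
The denominator exceeds both $\zeta_t$ and $1/\lambda$, so $u_t\in(0,1)$ and $u_t\to0$. By induction in (7), $x_t$ is $\lambda^t$ times this denominator, and $r_t=\lambda^t\zeta_t>0$. Hence $V_T\ge\Lambda^{T-1}\zeta_{T-1}\ge f(T)$ for large $T$. ∎

The schedule in Section 4.2 takes $\zeta_t=1/((t+2)(t+3))$.

### A.3 Proof of Theorem 1

**(a)** Since $D_T\ge0$, $y_t\ge\gamma^t$, and $\Lambda\le1$, identity (5) gives
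$$\gamma gV_T\le1-\gamma^T-(1-\Lambda)\sum_{t<T}\gamma^t=\gamma g\sum_{t<T}\gamma^t.$$
Always playing $\emptyset$ attains this bound.

**(b)** First suppose that, almost surely, $\pi$ never plays a prefix of its verified word, including that word itself. Only parts 3 and 4 in the proof of Lemma 3 then occur, so $\sum_{t<T}r_t\le0$ for every $T$. Summation by parts gives $V_\pi^{\gamma,T}\le0$, and Theorem 2(b) supplies $\pi'$.

Otherwise, some event $\mathcal G=\{H_{t_0}=h,\ A_{t_0}=w'\}$ has positive probability, where $w'$ is a prefix of the verified word $w$ of $h$. Let $k=|w|$, choose a digit $d$ larger than every digit appearing in $h$, and put
$$\mathcal B=\{a^*_{1:k}=w,\ a^*_{k+1}\ge d\}.$$
Every sequence in $\mathcal B$ is consistent with $h$. Thus $\mathbb P(\mathcal G\cap\mathcal B)>0$, and given this event, $(a^*_{k+1}-d+1,a^*_{k+2},\dots)$ has the prior law.

The policy $\pi'$ runs $\pi$ as a subroutine and departs from it only on $\mathcal G$. There it plays $(w,d)$ in round $t_0$ and reports the known reward of $w'$ to the subroutine. It continues as follows.

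- **If $(w,d)$ fails**, it replaces each requested action $(w,j,\dots)$ with $j\ge d$ by $(w,j+1,\dots)$, and leaves other requests unchanged. If $a^*_{k+1}<d$, rewards are exactly those of $\pi$. If $a^*_{k+1}>d$, the subroutine faces $a^*$ with digit $k+1$ lowered by one. That sequence has the law of $a^*$ given $\mathcal B$.
- **If $(w,d)$ succeeds**, then with probability $1/\alpha$ it simulates $\pi$ against $(w,\,a^*_{k+2}+d-1,\,a^*_{k+3},\dots)$, which again has the law of $a^*$ given $\mathcal B$. A request $(w,j,\dots)$ with $j\ge d$ is played as $(w,d,j-d+1,\dots)$. Any other request has a known simulated reward of at most $\alpha^k$, and is replaced by $(w,d)$. Each real reward is at least $\alpha$ times the simulated one.
- **With the remaining probability** $1-1/\alpha$ after a success, it starts a schedule $\hat\pi$, prepending $(w,d)$ to all its actions.

For $t>t_0$, let $U_t=\mathbb E_\pi[Y_t\mathbf 1_{\mathcal G\cap\mathcal B}]$. On $\mathcal G\cap\mathcal B$, the first two branches together earn at least
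$$bU_t+\frac q\alpha\,\alpha U_t=U_t,$$
whatever the sign of $U_t$. Off this event, rewards after $t_0$ are unchanged. Therefore
$$V_{\pi'}^{\gamma,T}-V_\pi^{\gamma,T}\ge-C+\kappa\,V_{\hat\pi}^{\gamma,T-t_0-1},$$
where $C\ge0$ bounds the loss in round $t_0$, and
$$\kappa=\gamma^{t_0+1}\,\mathbb P(\mathcal G\cap\mathcal B)\,q(1-1/\alpha)\alpha^{k+1}>0.$$
Neither constant depends on $\hat\pi$. Choose $\hat\pi$ by Theorem 2(b) for the affordable sequence $n\mapsto(f(n+t_0+1)+C)/\kappa$. ∎

### A.4 Proof of Theorem 3

For a finite measure $\nu$ on digit sequences, let $F_n(\nu)$ be the supremum, over deterministic policies, of the $n$-round undiscounted reward integrated against $\nu$. This functional is subadditive and positively homogeneous. Randomized policies are mixtures of deterministic ones, so $v_n=F_n(\mu)\ge n$ for the prior $\mu$.

A *relabeling* is an injective map of words that preserves length and the prefix relation. It acts on sequences and measures, and leaves $F_n$ unchanged. Prepending a fixed digit, written $d\cdot\nu$, multiplies $F_n$ by $\alpha$. Both facts hold because actions correspond one to one, apart from actions that have a known outcome and pay no more than the image of $\emptyset$.

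A *copy of depth $i$* is a relabeling of $\mu$ with $i$ fixed digits prepended. Its value is $\alpha^iv_n$. For weights $\omega=(\omega_i)_{i\ge1}$, let $\mu_\omega=\sum_i\omega_i(i\cdot\mu)$. Thus $\mu=\mu_{\omega^0}$, where $\omega_i^0=qb^{i-1}$.

**Lemma 4.** *For every word $w$ of length $j$, we can write $\mu=(1-q^j)\nu+q^j\xi$. Here $\nu$ is a mixture of depth-$0$ copies on which $w$ fails, and $\xi$ is a mixture of copies of depth at most $j$, on each of which the outcome of $w$ is constant. For $j=0$, the first term is absent.*

*Proof.* The case $j=0$ is trivial. Let $w=(d,w')$, and take $\mu=(1-\sigma)\nu'+\sigma\xi'$ for $w'$, where $\sigma=q^{j-1}$. With $\mu_{\ne d}=\sum_{i\ne d}\omega_i^0(i\cdot\mu)$, we have
$$\mu=(1-\sigma)\big[\mu_{\ne d}+\omega_d^0(d\cdot\nu')\big]+\sigma\mu_{\ne d}+\sigma\omega_d^0(d\cdot\xi').$$
The bracket is a mixture of depth-$0$ copies on which $w$ fails. Moreover,
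$$\mu_{\ne d}=b\tilde\mu+q\sum_{i<d}\omega_i^0(i\cdot\mu),$$
where $\tilde\mu$ is the depth-$0$ copy obtained by adding one to any first digit that is at least $d$. The depth-$0$ terms have total mass $1-\sigma+\sigma b=1-q^j$. The remaining terms form $q^j\xi$. ∎

A first action of length $j\ge1$ succeeds with probability at most $q$, so its expected reward is at most $-q\alpha^{j-1}$. On each copy in Lemma 4, the agent continues with a single policy. Hence
$$v_{n+1}\le\max\Big\{1+v_n,\ \sup_{j\ge1}\big[v_n+(q\alpha)^jv_n-q\alpha^{j-1}\big]\Big\}.\tag{8}$$

**Proof of (b).** If $\alpha\le\tau$, then (8) gives $v_{n+1}\le1+2v_n$, so $v_n<2^n$.

Suppose $\alpha>\tau$. Term $j$ in (8) exceeds $v_n$ only if $\tau^j<\alpha\tau v_n$, in which case $(q\alpha)^j\le(\alpha\tau v_n)^{\theta-1}$. So all $v_n$ are finite, and $v_{n+1}=O(v_n^\theta)$.

For the reverse bound, take $n$ large and choose $j$ with $\tau^j\le v_n/(2c)<\tau^{j+1}$. Guess $j$ ones. Continue nearly optimally after a success, and play $\emptyset$ after a failure. This gives
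$$v_{n+1}\ge\alpha^j(q^jv_n-c)\ge c\alpha^j\ge c\Big(\frac{v_n}{2c\tau}\Big)^\theta.$$
Thus $\log v_{n+1}-\theta\log v_n$ is bounded. Dividing by $\theta^{n+1}$ and summing gives $\log v_n=\beta\theta^n+O(1)$. Since $v_n\to\infty$, we have $\beta>0$.

**Proof of (c).** Exploiting first earns at most $1+v_{T-1}$. Starting with a curricular guess shows that $v_T\ge\rho v_{T-1}-q$. The latter quantity is strictly larger because $v_{T-1}\ge T-1>1/g$.

**Proof of (a) when $\alpha^2>\tau(\tau-1)$.** Guess $(1,1)$ and, if it fails, guess $(1)$. Each of the three resulting posteriors is a copy. So, for a constant $C$,
$$v_n\ge(q\alpha)^2v_{n-1}+b(1+q\alpha)v_{n-2}-C.$$
Let $\hat\rho$ be the positive root of $z^2=(q\alpha)^2z+b(1+q\alpha)$. Then $\hat\rho>\rho>1$, because
$$(q\alpha)^2\rho+b(1+q\alpha)-\rho^2=\big((q\alpha)^2-b\big)(\rho-1)>0.$$
In particular, the two coefficients sum to more than one, so subtracting a suitable constant from $v_n$ removes $C$. The shifted sequence is eventually positive. Hence $v_n=\Omega(\hat\rho^{\,n})$, whereas $\bar v_n=O(\rho^n)$.

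**Proof of (a) when $\alpha^2\le\tau(\tau-1)$.** Explore-then-commit satisfies $\bar v_n=n$ for $n\le N$ and $\bar v_{n+1}=\rho\bar v_n-q$ for $n\ge N$. This gives the stated formula, and also $\bar v_{n+1}\ge\bar v_n+1$. Define
$$\psi_n=\max\{0,\ \alpha\bar v_n-n-\tau-1\}$$
for $n\ge0$, and $\psi_n=0$ for $n<0$. This sequence is nondecreasing. It vanishes for $n<N$ and equals the second expression for $n\ge N$. Consequently,
$$\sum_{i\ge1}qb^{i-1}\psi_{n-i}=\bar v_n-n,\tag{9}$$
since both sides start at $0$ and obey the recursion $W_{n+1}=q\psi_n+bW_n$.

We will use two elementary inequalities:
$$n+\psi_{n-1}\ge\frac{\alpha\bar v_n}\rho-\tau\qquad(n\ge0),\tag{10}$$
$$\chi_j:=q^j\Big(\alpha^j-\frac1\rho\Big)\le1-\frac1\alpha\qquad(j\ge1).\tag{11}$$

For $n>N$, (10) follows from $\bar v_{n-1}\ge\bar v_n/\rho$. For $n\le N$, we have $\bar v_n=n<(\alpha+\tau)/(\alpha-1)$, so
$$n\Big(\frac\alpha\rho-1\Big)\le\frac{(\alpha+\tau)(\tau-1)}{\alpha+\tau-1}\le\tau.$$

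For (11), the hypothesis gives
$$\alpha(1-q\alpha)-\frac b\rho=\frac{(\alpha-1)\big(\tau(\tau-1)-\alpha^2\big)}{\tau(\tau+\alpha-1)}\ge0.$$
Therefore $1-1/\alpha-\chi_1=1-q\alpha-b/(\alpha\rho)\ge0$, and $\chi_j-\chi_{j+1}=q^j\big(\alpha^j(1-q\alpha)-b/\rho\big)\ge0$.

Call a positive summable sequence $\omega$ *slow* if $b\omega_i\le\omega_{i+1}\le\omega_i$ for all $i$. Its total mass satisfies $|\omega|\ge\tau\omega_1$. We prove by induction on $n$ that, for all slow $\omega$,
$$F_n(\mu_\omega)\le G_n(\omega):=n|\omega|+\sum_{i\ge1}\omega_i\psi_{n-i}.\tag{12}$$
Taking $\omega=\omega^0$ and using (9) then gives $v_n=\bar v_n$.

The case $n=0$ is trivial. Assume (12) for $n$, and consider the first action of an $(n+1)$-round policy. Playing $\emptyset$ earns at most $|\omega|+G_n(\omega)\le G_{n+1}(\omega)$ in total. Otherwise the action is $(d,w)$ with $|w|=j\ge0$. Put $\sigma=q^j$ and $z=(1-\sigma)\omega_d$. The integrated immediate reward is at most
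$$\sigma\omega_d\alpha^j(\alpha+c)-c\alpha^j|\omega|.$$

To bound the continuation, apply Lemma 4 beneath the first digit $d$ and split $\mu_\omega$ into three parts.

1. The part $\sigma\omega_d(d\cdot\xi)$ contributes at most $\sigma\omega_d\alpha^{j+1}\bar v_n$.
2. The part $\sum_{i<d}(\omega_i-\omega_{i+1})(i\cdot\mu)$ contributes at most $(\omega_1-\omega_d)\alpha\bar v_n$.
3. On the remainder, the action fails. This remainder is a mixture of relabelings of $\mu_{\omega'}$, where $\omega'$ is $(\omega_2,\omega_3,\dots)$ with $z$ inserted in sorted order if $z>0$. Since $z\le\omega_1\le\omega_2/b$, the sequence $\omega'$ is slow. So this part contributes at most $G_n(\omega')$.

Let $J(x)=\#\{i:\omega_i>x\}$. For $0<x<z$, inserting $z$ raises the number of entries above $x$ from $J(x)-1$ to $J(x)$. For $x\ge z$, it changes nothing. Integrating over levels gives
$$G_n(\omega')=n(|\omega|-\omega_1+z)+\sum_{i\ge1}\omega_{i+1}\psi_{n-i}+I,\qquad I=\int_0^z\psi_{n-J(x)}\,dx.$$

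Let $X$ be the policy's total integrated reward minus $G_{n+1}(\omega)$. Adding these bounds and using $\psi_n\ge\alpha\bar v_n-n-\tau-1$, we get
$$X\le\sigma\omega_d\alpha^j(\alpha+c)+\omega_d(\sigma\alpha^{j+1}-\alpha)\bar v_n+nz+I+(\tau+1)\omega_1-(1+c\alpha^j)|\omega|.$$
Because $|\omega|\ge\tau\omega_1$, $\omega_1\ge\omega_d$, and $c\tau>1$, the last two terms sum to at most $(1-c\tau\alpha^j)\omega_d$. Thus
$$\frac X{\omega_d}\le1+\alpha^j\big(\sigma(\alpha+c)-c\tau\big)+(\sigma\alpha^{j+1}-\alpha)\bar v_n+\frac{nz+I}{\omega_d}.\tag{13}$$

If $j=0$, then $\sigma=1$ and $z=I=0$. The right side is $1+\alpha+c-c\tau=0$.

If $j\ge1$, then $\sigma(\alpha+c)\le q(\alpha+c)\le c$. So the first two terms of (13) sum to at most $1-\alpha^j(\alpha+1)\le-1$. By slowness, $J(x)\ge i$ on $[b^i\omega_d,b^{i-1}\omega_d)$. The first of these intervals contains $[z,\omega_d)$, which has length $\sigma\omega_d$. Hence (9) gives
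$$I\le\omega_d(\bar v_n-n-\sigma\psi_{n-1}).$$
By (10) and $\sigma\tau\le1$,
$$\frac{nz+I}{\omega_d}\le\bar v_n-\sigma(n+\psi_{n-1})\le\bar v_n-\frac{\sigma\alpha\bar v_n}\rho+1.$$
Substituting into (13) and applying (11) yields
$$\frac X{\omega_d}\le\alpha\bar v_n\Big(\chi_j-1+\frac1\alpha\Big)\le0.$$
This proves (12) for $n+1$. ∎

### A.5 Proof of Theorem 4

By (7), the constant schedule $p=p_*+(1-p_*)u$, where $u\in[-q,1]$, earns
$$W_T(u)=u\sum_{t<T}(\lambda-gu)^t.$$
This is nonpositive for $u\le0$, and at most $T(\lambda-g/2)^T$ for $u\ge1/2$. For $u=s/T\in(0,1/2)$,
$$T\lambda^{-T}W_T(s/T)=\frac{s\big[(1-gs/(\lambda T))^T-\lambda^{-T}\big]}{g(1-s/T)}.$$
The right side is at most $(2s/g)e^{-gs/\lambda}$, and it converges to $(s/g)e^{-gs/\lambda}$ uniformly for bounded $s$. The limit has a unique maximum, at $s=\lambda/g$, and this maximum is positive. Therefore any maximizers $u_T$ satisfy
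$$Tu_T\to\frac\lambda g=\frac{\alpha+\tau}{\alpha-1}.$$
Substituting into $p_T^*=p_*+(1-p_*)u_T$ proves the theorem. ∎
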